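# A Short Convergence Proof for Robust Multi-Agent Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Q-learning for multi-agent reinforcement learning (MARL) with uncertain rewards. Zhang, Sun, Tao, Genc, Mallya and Başar showed that it converges to the Q-value of a robust Markov perfect Nash equilibrium when the stage equilibria are global optima or saddle points. Their proof delegates the convergence analysis to a general stochastic approximation theorem. We give a short proof that uses no such theorem. Adding the tail of a convergent martingale series to the error cancels the noise exactly, and one monotone sequence then shows that the error vanishes. Beyond elementary analysis, we use only Banach's fixed-point theorem and the convergence of $L^2$-bounded martingales. The proof applies to any number of agents and constructs the limiting equilibrium.

## 1 Introduction

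Markov games [2] are the standard model for agents that learn in a shared environment. When the rewards are known only to lie in an uncertainty set, each agent may wish to guard against the worst element of that set. This leads to *robust Markov games* [3], which Zhang et al. [1] adopted as a framework for *robust MARL*.

The convergence theorem of that work [1, Theorem 4.4] states that a robust version of Nash Q-learning [4] finds the equilibrium Q-values. Its proof establishes a contraction estimate and then invokes a theorem of Szepesvári and Littman [5]. All the work on sampling noise and asynchronous updates takes place inside that citation. In this work, we prove the whole result directly.

**Contribution.** The main simplification is Lemma 3.5, a deterministic statement with a proof of a few lines, which takes the place of the stochastic approximation theorem. It requires no auxiliary learning process, no separate boundedness argument, and no induction over epochs. In addition, the argument in [1] applies its contraction estimate at the equilibrium Q-value, and so uses the stage-game condition there too. We assume the condition only along the iterates and deduce it for the limit.

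**Related Work.** The stage-game conditions are due to Hu and Wellman [4]. Bowling [6] showed that the contraction lemma fails under their initial formulation. Littman [7] observed that the two conditions reduce Nash Q-learning to a max update and a max-min update, respectively. Step 1 of our proof is his observation with nature added. The shortest earlier route to the theorem that we know of combines this reduction with a convergence proof for Q-learning.

Several such proofs are available. Watkins and Dayan [8] construct an action-replay process. Its elementary treatment by Regehr and Ayoub [9] imports the Robbins–Monro theorem and iterates an error bound over successive time blocks. The stochastic approximation proofs [5, 10, 11] combine a convergence result for an averaged noise process, a rescaling argument for boundedness, and an analysis of the perturbed contraction. The recent survey [12] starts, as we do, from a convergent martingale series, and uses it to control weighted noise sums in an auxiliary lemma on bounded processes. In our proof, the identity (3.6) replaces the analysis of averaged noise, and the inequality (3.7) gives boundedness and convergence together.

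The individual devices have precedents. Evaluating the noise at the fixed point is the idea behind [5]. Adding a tail sum to an iterate is the perturbed-state method [13, Chapter 6]. Deterministic statements like the second half of Lemma 3.5 appear in [14], where they are proved with shrinking envelopes. What we offer is the short, complete proof obtained by combining these ideas.

## 2 Problem Formulation

This section recalls the model and the solution concept of [1].

### 2.1 Robust Markov Games

There are $N$ agents, a finite state space $\mathcal S$, finite action spaces $\mathcal A^i$ with product $\mathcal A$, a transition kernel $P$, and a discount factor $\gamma\in[0,1)$. At state $s$, nature chooses the reward vector of agent $i$ from a nonempty compact set $\mathcal R^i_s\subseteq\mathbb R^{|\mathcal A|}$. For $V:\mathcal S\to\mathbb R$, write $PV(s,a):=\sum_{s'}P(s'\,|\,s,a)V(s')$.

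A *table* of agent $i$ is a real function on the set of *entries*

$$\mathcal X^i:=\{(s,a,R[a]) : s\in\mathcal S,\ a\in\mathcal A,\ R\in\mathcal R^i_s\}.$$

The algorithm of [1, §3.1] is tabular, so we take $\mathcal X^i$ to be finite. Infinite sets are discussed in §3.3. Throughout, $\|\cdot\|$ is the maximum norm.

### 2.2 Stage Games and Equilibria

For mixed actions $\pi=(\pi^1,\dots,\pi^N)$, a table $Q$ of agent $i$, and $R\in\mathcal R^i_s$, define

$$u_s(Q;\pi,R):=\sum_{a\in\mathcal A}\prod_{j=1}^N\pi^j(a^j)\,Q(s,a,R[a]).$$

We write $\pi^{-i}$ for the mixed actions of the agents other than $i$.

**Definition 2.1.** A tuple $(\pi_*,R^1_*,\dots,R^N_*)$ is a *stage equilibrium* of $(Q^1,\dots,Q^N)$ at $s$, with *payoffs* $v^i:=u_s(Q^i;\pi_*,R^i_*)$, if for every $i$,

$$v^i=\min_{R\in\mathcal R^i_s}u_s(Q^i;\pi_*,R)=\max_{\pi^i}\min_{R\in\mathcal R^i_s}u_s(Q^i;\pi^i,\pi_*^{-i},R).\tag{2.1}$$

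We distinguish two *types* of stage equilibria:

- **(G)** *Global optimum:* $v^i\ge u_s(Q^i;\pi,R)$ for all $i$, $\pi$, and $R\in\mathcal R^i_s$.
- **(S)** *Saddle point:* $u_s(Q^i;\pi_*,R)\le u_s(Q^i;\pi^i_*,\pi^{-i},R)$ for all $i$, $\pi^{-i}$, and $R\in\mathcal R^i_s$.

**Definition 2.2.** Suppose that $Q_*=(Q^1_*,\dots,Q^N_*)$ has a stage equilibrium at every state $s$, whose payoffs $V^i_*(s)$ satisfy

$$Q^i_*(s,a,r)=r+\gamma PV^i_*(s,a)\qquad\text{for all } i \text{ and } (s,a,r)\in\mathcal X^i.\tag{2.2}$$

Then these stage equilibria form a *robust Markov perfect Nash equilibrium* (RMPNE), and $Q_*$ is its *Q-value*.

Equation (2.2) is the Bellman equation (A.1) of [1]. Substituting it into (2.1) gives the equilibrium condition in [1, Definition 2.1], along with the robust Bellman equation for $V^i_*$.

## 3 Q-learning for Robust MARL

We first recall the algorithm, then prove its convergence, and finally discuss the assumptions.

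### 3.1 Algorithm

The initial tables are arbitrary. At time $t$, a stage equilibrium of $(Q^1_t,\dots,Q^N_t)$ is selected at each state $s$, with payoffs $v^i_t(s)$. At the current state $s_t$, a joint action $a_t$, rewards $r^i_t$, and step sizes $\alpha^i_t(x)$ are chosen. Any rule based on the past is allowed, including play according to the selected equilibrium.

Let $\mathcal F_t$ be the history up to and including these choices. Given $\mathcal F_t$, the next state $s_{t+1}$ has law $P(\cdot\,|\,s_t,a_t)$. Each entry $x=(s,a,r)\in\mathcal X^i$ is then updated by

$$Q^i_{t+1}(x)=\big(1-\alpha^i_t(x)\big)Q^i_t(x)+\alpha^i_t(x)\big[r+\gamma v^i_t(s_{t+1})\big].\tag{3.1}$$

### 3.2 Convergence of Q-learning

The following are Assumptions 4.1–4.3 of [1], with the quantifiers written out. Each is required to hold almost surely.

**Assumption 3.1.** Each $x\in\mathcal X^i$ equals $(s_t,a_t,r^i_t)$ for infinitely many $t$.

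**Assumption 3.2.** For every $i$ and $x\in\mathcal X^i$:

- $0\le\alpha^i_t(x)<1$, $\ \sum_t\alpha^i_t(x)=\infty$, and $\sum_t\alpha^i_t(x)^2<\infty$;
- $\alpha^i_t(x)=0$ unless $x=(s_t,a_t,r^i_t)$.

**Assumption 3.3.** At each state, either all the selected stage equilibria have type (G), or all have type (S).

For $N=2$, the first sentence of the next theorem is [1, Theorem 4.4].

**Theorem 3.4.** Under Assumptions 3.1–3.3, $(Q^1_t,\dots,Q^N_t)$ converges almost surely to the Q-value $Q_*$ of an RMPNE. Moreover, every limit point of the selected equilibria is an RMPNE with the types given by Assumption 3.3, and every RMPNE with these types has Q-value $Q_*$.

*Proof.* There are finitely many ways to assign a type to each state. It therefore suffices to fix one assignment and prove the claims for almost every run that follows it.

**Step 1: Each payoff depends on one table only.** For a table $Q$ of agent $i$, define

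$$F^i_s(Q):=\begin{cases}\displaystyle\max_{\pi,R}\ u_s(Q;\pi,R)&\text{if $s$ has type (G)},\\[2mm] \displaystyle\max_{\pi^i}\min_{\pi^{-i},R}\ u_s(Q;\pi,R)&\text{if $s$ has type (S)},\end{cases}$$

where $R$ ranges over $\mathcal R^i_s$. Any stage equilibrium at $s$ of the assigned type has payoffs $v^i=F^i_s(Q^i)$. For type (G), this is the definition. For type (S), it follows from (2.1), since

$$v^i\le\min_{\pi^{-i},R}u_s(Q^i;\pi^i_*,\pi^{-i},R)\le F^i_s(Q^i)\le\max_{\pi^i}\min_R u_s(Q^i;\pi^i,\pi^{-i}_*,R)=v^i.$$

Now $u_s$ is a weighted average of table values, and taking maxima or minima preserves a uniform bound on differences. Hence

$$|F^i_s(Q)-F^i_s(Q')|\le\|Q-Q'\|.\tag{3.2}$$

The right-hand side of

$$Q^i_*(s,a,r)=r+\gamma\sum_{s'}P(s'\,|\,s,a)\,F^i_{s'}(Q^i_*)\tag{3.3}$$

is thus a $\gamma$-contraction in $Q^i_*$, and (3.3) has a unique solution by Banach's theorem. Set $V^i_*(s):=F^i_s(Q^i_*)$.

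**Step 2: The noise series converges.** Fix an agent and drop the index $i$. Define

$$e_t:=Q_t-Q_*,\qquad d_t:=\gamma\big[F_{s_{t+1}}(Q_t)-F_{s_{t+1}}(Q_*)\big],\qquad \xi_t:=\gamma\big[V_*(s_{t+1})-PV_*(s_t,a_t)\big].$$

By Step 1, $v_t(s_{t+1})=F_{s_{t+1}}(Q_t)$. Also, $\alpha_t(s,a,r)=0$ unless $(s,a)=(s_t,a_t)$. So (3.1)–(3.3) give

$$e_{t+1}(x)=\big(1-\alpha_t(x)\big)e_t(x)+\alpha_t(x)(d_t+\xi_t),\qquad |d_t|\le\gamma\|e_t\|.\tag{3.4}$$

We have $\mathbb E[\xi_t\,|\,\mathcal F_t]=0$ and $|\xi_t|\le2\|V_*\|$. For each positive integer $K$, the partial sums of

$$\alpha_t(x)\,\xi_t\,\mathbf 1\Big\{\textstyle\sum_{k\le t}\alpha_k(x)^2\le K\Big\}$$

therefore form a martingale with second moments at most $4K\|V_*\|^2$. A martingale with bounded second moments converges almost surely [15, §12.1]. By Assumption 3.2, on almost every run there is a $K$ for which all the indicators equal one. Thus, almost surely,

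$$\sum_t\alpha_t(x)\,\xi_t\quad\text{converges for every }x.\tag{3.5}$$

**Step 3: The error vanishes.** The rest of the proof is deterministic.

**Lemma 3.5.** Let $x$ range over a finite set, and let $\alpha_t(x)\in[0,1]$ with $\sum_t\alpha_t(x)=\infty$ for every $x$. Then (3.4) and (3.5) imply $e_t\to0$.

*Proof.* Put $z_t(x):=\sum_{k\ge t}\alpha_k(x)\xi_k$ and $y_t:=e_t+z_t$. Since $z_t\to0$, it suffices to show that $y_t\to0$. Adding $z_{t+1}(x)=z_t(x)-\alpha_t(x)\xi_t$ to (3.4) cancels the noise:

$$y_{t+1}(x)=\big(1-\alpha_t(x)\big)y_t(x)+\alpha_t(x)\big(d_t+z_t(x)\big).\tag{3.6}$$

Fix $\beta\in(\gamma,1)$ and $\varepsilon>0$, and let $m_t:=\max\{\|y_t\|,\varepsilon\}$. For all large $t$ we have $2\|z_t\|\le(\beta-\gamma)\varepsilon$, so $|d_t+z_t(x)|\le\gamma\|y_t\|+2\|z_t\|\le\beta m_t$, and

$$|y_{t+1}(x)|\le\big(1-\alpha_t(x)\big)|y_t(x)|+\alpha_t(x)\,\beta m_t.\tag{3.7}$$

In particular, $m_t$ is eventually nonincreasing, with a limit $m\ge\varepsilon$. For large $T$ and $t\ge T$, replacing $m_t$ by $m_T$ in (3.7) and iterating yields

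$$|y_t(x)|\le\beta m_T+m_T\prod_{k=T}^{t-1}\big(1-\alpha_k(x)\big).$$

Each of these finitely many products tends to zero, because $\sum_k\alpha_k(x)=\infty$. Letting $t\to\infty$ and then $T\to\infty$ gives $m\le\max\{\beta m,\varepsilon\}$, which forces $m=\varepsilon$. As $\varepsilon$ was arbitrary, $y_t\to0$. $\square$

Hence $Q^i_t\to Q^i_*$ almost surely, for every $i$.

**Step 4: The limit is an equilibrium Q-value.** The selected equilibria, taken jointly over all states, lie in a compact set and so have a limit point. Every expression in (2.1), (G), and (S) is continuous in the tables and the equilibrium tuple. Any limit point therefore consists of stage equilibria of $Q_*$ of the assigned types. By Step 1, their payoffs are $V^i_*(s)$. So (3.3) becomes (2.2), and the limit point is an RMPNE with Q-value $Q_*$.

Conversely, Step 1 shows that the Q-value of any RMPNE with the assigned types solves (3.3), and hence equals $Q_*$. $\square$

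### 3.3 Scope of the Assumptions

We have made three conventions of [1] explicit. The theorem is false if any one of them is dropped.

**Conditions on each entry.** The visitation and step-size conditions apply to every entry, including its reward coordinate. An entry that is never updated keeps its arbitrary initial value.

**Consistent types.** The assumptions of [1] are based on the final formulation of [4], in which one type is used for the entire run. Assumption 3.3 is weaker, as it lets the type depend on the state. If the type may also change with time, the iterates need not converge; see §A.1.

**Finite tables.** With infinitely many entries, updating one entry at a time can lead to the wrong limit; see §A.2. However, if all entries $(s_t,a_t,\cdot)$ are updated together, our proof covers arbitrary compact uncertainty sets; see §A.3.

## 4 Concluding Remarks

We have proved the convergence of robust multi-agent Q-learning without appealing to stochastic approximation theory. The error analysis uses the game only through the bound (3.2), and uses probability only through the series (3.5). Steps 2 and 3 therefore apply unchanged to ordinary and minimax Q-learning with deterministic rewards. The stage-game conditions remain restrictive, and we make no claim about general-sum games that violate them.

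## References

[1] K. Zhang, T. Sun, Y. Tao, S. Genc, S. Mallya, and T. Başar. Robust multi-agent reinforcement learning with model uncertainty. In *Advances in Neural Information Processing Systems*, 2020. Theorem 4.4 appears in Supplementary §A.2.

[2] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. In *International Conference on Machine Learning*, 1994.

[3] E. Kardeş, F. Ordóñez, and R. W. Hall. Discounted robust stochastic games and an application to queueing control. *Operations Research*, 59(2), 2011.

[4] J. Hu and M. P. Wellman. Nash Q-learning for general-sum stochastic games. *Journal of Machine Learning Research*, 4, 2003.

[5] C. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8), 1999.

[6] M. Bowling. Convergence problems of general-sum multiagent reinforcement learning. In *International Conference on Machine Learning*, 2000.

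[7] M. L. Littman. Friend-or-foe Q-learning in general-sum games. In *International Conference on Machine Learning*, 2001.

[8] C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.

[9] M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

[10] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

[11] T. Jaakkola, M. I. Jordan, and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6(6), 1994.

[12] D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

[13] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

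[14] M. O. Sayin, F. Parise, and A. Ozdaglar. Fictitious play in zero-sum stochastic games. arXiv:2010.04223, 2020.

[15] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

# Supplementary Material

## A Supplementary Proofs

This section verifies the claims of §3.3. It is not used in the proof of Theorem 3.4. In both examples, the $n$-th visit to an entry uses step size $1/(n+1)$. The value of an entry is then the average of its initial value and its past targets.

### A.1 Non-convergence When the Type Changes with Time

Take one state, two agents with two actions each, and $\gamma=1/5$. Both agents have the certain reward $\rho(a)=\mathbf 1\{a^1=a^2\}$ and the initial table $\rho$. Actions are drawn from the selected equilibrium.

The two tables remain equal, and we write them as $\rho+c_t$. An update moves $c_t(a_t)$ toward $\gamma v_t$. By induction, $0\le c_t\le1/4$, since this bound gives $0\le v_t\le5/4$. Two stage equilibria are therefore always available.

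- Playing a largest entry is a pure equilibrium of type (G), with $\gamma v_t\ge0.2$.
- Each diagonal entry exceeds each off-diagonal entry by an amount in $[3/4,5/4]$. So each agent can make the other indifferent, using probabilities in $[3/8,5/8]$. No unilateral deviation then changes the common payoff, and this mixed equilibrium has type (S). Evaluating a deviation to the uniform distribution gives $v_t\le1/2+1/4$, so $\gamma v_t\le0.15$.

Alternate between two phases. Select the mixed equilibrium until every entry has been visited during the phase and $\max_a c_t(a)<0.16$. Then select the pure equilibrium until $\max_a c_t(a)>0.19$.

An endless mixed phase would almost surely visit every entry infinitely often, giving $\limsup_t c_t(a)\le0.15$ for all $a$. An endless pure phase would visit some entry $a$ infinitely often, giving $\liminf_t c_t(a)\ge0.2$. Both contradict the stopping rules, so almost surely every phase ends.

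Thus Assumptions 3.1 and 3.2 hold, and every selected equilibrium has type (G) or (S), yet $c_t$ does not converge. $\square$

### A.2 A Wrong Limit for Infinite Tables

Take one state, one action per agent, $\gamma=1/2$, and the compact uncertainty set $\{1\}\cup\{1+1/n:n\ge1\}$. Condition (S) holds trivially. Start from $Q_0=0$ and visit each reward infinitely often.

At any time, all table values are nonnegative and some entry is still unvisited, so $v_t=0$. Hence $Q_t(r)\to r$ for each $r$. On the other hand, (2.1) and (2.2) force $V_*=1+V_*/2$, and so $Q_*(r)=r+1$. $\square$

### A.3 Convergence for Compact Uncertainty Sets

Let the sets $\mathcal R^i_s$ be arbitrary nonempty compact sets, and let the initial tables be continuous. Suppose that $\alpha^i_t(s,a,r)$ does not depend on $r$, vanishes unless $(s,a)=(s_t,a_t)$, and satisfies the first item of Assumption 3.2. Under Assumption 3.3, the conclusions of Theorem 3.4 then hold with uniform convergence.

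Indeed, (3.1) preserves continuity, so we may work in the Banach space of continuous functions on the compact set $\mathcal X^i$. All maxima and minima are attained, and Steps 1, 2, and 4 are unchanged. Finiteness was used only to obtain (3.5) for all $x$ simultaneously, and to make $z_t(x)$ and $\prod_{k=T}^{t-1}(1-\alpha_k(x))$ tend to zero uniformly in $x$. These quantities now depend on $x$ only through the finitely many pairs $(s,a)$, so the same proof applies. $\square$
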